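# A SHORT PROOF OF CUBE ROOT ASYMPTOTICS FOR CONSTRAINED BIOMARKER COMBINATION

Claude

*Autonomous unpublished manuscript*

A diagnostic test may be built from the linear biomarker combination that maximizes empirical sensitivity at a controlled specificity. Huang and Sanda (2022) obtained the limiting distributions of its coefficient and its predictive performance through a uniform Bahadur representation of the estimated threshold. We prove their theorem without any expansion of the threshold. The Lagrangian of the problem is stationary in the threshold, so that a crude error bound and the mean value theorem suffice. A single textbook inequality for half-spaces then supplies all the stochastic bounds. Several of the original assumptions, including nondegeneracy of the limiting Gaussian process, are not needed.

*Keywords and phrases:* Cube root asymptotics, Diagnostic test, Lagrange multiplier, Maximal inequality, Neyman–Pearson classification.

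## 1. Introduction

Clinical decisions increasingly draw on panels of biomarkers, and the two kinds of diagnostic error rarely have comparable consequences. A natural goal is then the linear combination with the highest sensitivity at a prescribed specificity, or the reverse. Meisner et al. (2021) pursued this goal with kernel-smoothed accuracies, whereas Huang and Sanda (2022) optimized the empirical accuracies themselves. The main result of the latter work, their theorem 3.5, shows that the estimated coefficient converges at rate $n^{-1/3}$ and its predictive performance at rate $n^{-2/3}$, and identifies both limits.

The obstacle is that the threshold is an empirical quantile, which varies with the combination. Its error, of order $n^{-1/2}$, is much larger than the order $n^{-2/3}$ at which nearly optimal combinations must be compared. Huang and Sanda therefore expanded the threshold, uniformly in the combination, with a remainder of order $n^{-3/4}(\log n)^{3/4}$. This took two almost sure lemmas, each proved with a grid, an exponential inequality and the Borel–Cantelli lemma. The grids in turn required a monotonicity property, obtained by splitting the biomarkers into positive and negative parts. The resulting approximation was analyzed with the theory of Kim and Pollard (1990). More recently, Huang (2026) studied the bias of the classifier under streamlined conditions, working with the same approximation and a remainder of the same order.

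Other problems suggest that less should be needed. In treating the shorth, Kim and Pollard (1990) substituted an estimated interval length into a local process with an extra parameter. Berthet and Einmahl (2022) studied related constrained set estimators, and Delsol and Van Keilegom (2020) considered non-smooth criteria with nuisance functions. Meanwhile, the Lagrangian is known to govern the asymptotics of stochastic programs (Shapiro, 1991), and the insensitivity to a nuisance parameter that comes from a vanishing derivative goes back to Neyman (1959).

In this article, we combine these ideas into a short proof of the theorem of Huang and Sanda. We add the empirical constraint to the objective with its Lagrange multiplier, and leave the estimated threshold in place. This changes the objective by only $O(n^{-1})$, but makes its population version stationary in the threshold. A threshold error of $o_p(n^{-1/3})$ is then harmless. No result of Huang and Sanda, and no cube root limit theorem, is invoked.

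Section 2 fixes the notation, Section 3 states the results, and Section 4 compares the two proofs. The theorem is proved in Appendices A and B. Appendix C concerns an explicit formula for the Hessian in its statement.

## 2. The problem and the estimator

Let $M_d=(M_{d,1},M_{d,-1}^\top)^\top\in\mathbb R^k$, $k\ge2$, be the biomarkers of a case, $d=1$, or a control, $d=0$. Put $F_d(t;b)=\Pr(b^\top M_d\le t)$. At specificity level $\rho\in(0,1)$, the threshold and sensitivity of a combination $b$ are

$$
\tau(b)=\inf\{t:F_0(t;b)\ge\rho\},\qquad \phi(b)=1-F_1\{\tau(b);b\}.
$$

The data are two independent random samples, of $n_1$ cases and $n_0$ controls, and $n=n_1+n_0$. Replacing $F_d$ with its empirical version $\hat F_d$ defines $\hat\tau$ and $\hat\phi$.

Let $\beta$ maximize $\phi$ subject to $\|b\|_1=1$, with the biomarkers ordered and signed so that $\beta_1>0$. Since positive scaling of $b$ does not affect $\phi$ or $\hat\phi$, the limit theorem is stated for $b=(1,h^\top)^\top$, and we write $\tau(h)$, $\phi(h)$, and so on. The optimal coefficient is $\eta=\beta_{-1}/\beta_1$. We consider any estimator $\tilde\eta$ such that

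$$
\hat\phi(\tilde\eta)\ge\max_{h\in\mathbb R^{k-1}}\hat\phi(h)-o_p(n^{-2/3}).\tag{1}
$$

It is convenient to join coefficient and threshold into $\theta=(h^\top,t)^\top$. Write $F_d(\theta)=F_d(t;h)$, and $f_d(\theta)$ for its derivative in $t$. Set

$$
\theta(h)=\{h^\top,\tau(h)\}^\top,\qquad \hat\theta(h)=\{h^\top,\hat\tau(h)\}^\top,\qquad \theta_0=\theta(\eta).
$$

With $Y_d=M_{d,1}+\eta^\top M_{d,-1}-\tau(\eta)$ and $X_d=(-M_{d,-1}^\top,1)^\top$, we have

$$
F_d(\theta_0+v)=\Pr(Y_d\le v^\top X_d)=EG_d(v^\top X_d),
$$

where $G_d$ is the conditional distribution function of $Y_d$ given $X_d$. Its derivative is denoted by $g_d$.

## 3. Asymptotic theory

Throughout, $k$ is fixed, $n\to\infty$, $\|\cdot\|$ is the Euclidean norm, and $c$ and $C$ are positive constants that may change from line to line. Weak convergence of processes refers to the supremum norm on each closed ball, with outer probabilities where necessary.

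We use three standard facts from van der Vaart and Wellner (1996).

**(F1)** *Maximal inequality* (theorems 2.6.7 and 2.14.1). Let $P_m$ be the empirical measure of $m$ independent observations from a law $P$ on $\mathbb R^k$, and let $N$ count those in a Borel set $S$. For each integer $j\ge1$,

$$
E\sup_A|m(P_m-P)(A\cap S)|^{2j}\le C\,EN^j\le C\{1+mP(S)\}^j,
$$

where $A$ ranges over closed half-spaces and the constants depend only on $j$ and $k$. The first inequality is the usual moment bound for a pointwise measurable VC class, with the indicator of $S$ as envelope. The second holds because the $i$th factorial moment of $N$ is at most $\{mP(S)\}^i$.

**(F2)** *Weak convergence* (theorems 1.5.4 and 1.5.7, addendum 1.5.8). Finite-dimensional convergence and asymptotic uniform equicontinuity in probability on each ball imply weak convergence to a process with continuous paths.

**(F3)** *Argmax theorem* (theorem 3.2.2). Let $Z_n$ converge weakly to a continuous process with an almost surely unique maximizer $U$. If $a_n=O_p(1)$ and $Z_n(a_n)\ge\sup_aZ_n(a)-o_p(1)$, then $a_n$ converges in distribution to $U$.

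### 3.1. Consistency

The following conditions are in force for all our results.

**CONDITION 1** (Sample sizes). $n_1/n_0\to\gamma\in(0,\infty)$.

**CONDITION 2** (Identification). On $\{b:\|b\|_1=1\}$, $\Pr\{b^\top M_1=\tau(b)\}=0$ for every $b$, and $\beta$ is the only maximizer of $\phi$.

**CONDITION 3** (First moments). $E\|M_{d,-1}\|<\infty$ for $d=1,0$.

**CONDITION 4** (Conditional smoothness). For $d=1,0$, almost surely, $g_d'(v^\top X_d)$ exists and is bounded by a constant for all $v$ in a fixed neighborhood of $0$.

**CONDITION 5** (Control density). $f_0(\theta_0)>0$.

**REMARK 1.** These conditions are implied by those of Huang and Sanda (2022). Condition 1 is their condition 1, Condition 2 joins their conditions 3 and 4, and Conditions 3 and 4 are their conditions 5 and 7. Condition 5, also adopted by Huang (2026), follows from their condition 6(ii). Their condition 2 and the rest of their condition 6 are not assumed.

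Taking $S=\mathbb R^k$ in (F1) gives

$$
\Delta\equiv\max_{d}\sup_{b,t}|\hat F_d(t;b)-F_d(t;b)|=O_p(n^{-1/2}).\tag{2}
$$

Consistency follows by compactness.

**LEMMA 3.1.** *Under Conditions 1–5, any $\tilde\eta$ satisfying (1) converges to $\eta$ in probability.*

### 3.2. Approximating $\hat\phi(h)$ via the Lagrangian

Let $\lambda=f_1(\theta_0)/f_0(\theta_0)$, and define

$$
L(\theta)=1-F_1(\theta)+\lambda\{F_0(\theta)-\rho\},\qquad
\hat L(\theta)=1-\hat F_1(\theta)+\lambda\{\hat F_0(\theta)-\rho\}.
$$

For $h$ near $\eta$, the population constraint holds with equality, so that $\phi(h)=L\{\theta(h)\}$. This yields the identity on which the proof rests:

$$
\hat\phi(h)=\phi(h)+(\hat L-L)\{\hat\theta(h)\}+R(h),\tag{3}
$$

where

$$
R(h)=\big[L\{\hat\theta(h)\}-L\{\theta(h)\}\big]-\lambda\big[\hat F_0\{\hat\theta(h)\}-\rho\big].
$$

The first bracket is small because $\partial L/\partial t=\lambda f_0-f_1$ vanishes at $\theta_0$. The second is at most one jump of an empirical distribution function.

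**LEMMA 3.2.** *Under Conditions 1–5, there is an $\varepsilon>0$ such that, with probability tending to 1, for all $\|h-\eta\|\le\varepsilon$,*

$$
|\hat\tau(h)-\tau(h)|\le C\Delta,\qquad |R(h)|\le C\big(\Delta\|h-\eta\|+\Delta^2+n^{-1}\big).
$$

**REMARK 2.** The approximation derived by Huang and Sanda is $\hat L\{\theta(h)\}$ in our notation, so the multiplier $\lambda$ is theirs. In their argument, it emerges from the Bahadur representation. Introducing it at the outset is what makes that representation unnecessary.

### 3.3. Weak convergence at the cube root rate

The process $\hat L-L$ in (3) is a linear combination of two centered empirical processes indexed by half-spaces. With $\delta=n_1^{-1/3}$, localize it in coefficient and threshold together:

$$
W_n(z)=\delta^{-2}\{(\hat L-L)(\theta_0+\delta z)-(\hat L-L)(\theta_0)\},\qquad z\in\mathbb R^k.
$$

**LEMMA 3.3.** *Under Conditions 1–5, $W_n$ is asymptotically uniformly equicontinuous on each ball. It converges weakly to a continuous centered Gaussian process $W$ with $W(0)=0$ and*

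$$
\operatorname{var}\{W(z)-W(z')\}=E\{g_1(0)|(z-z')^\top X_1|\}+\gamma\lambda^2E\{g_0(0)|(z-z')^\top X_0|\}.\tag{4}
$$

*Moreover,*

$$
E\sup_{z\in\mathbb R^k}\frac{|W_n(z)|}{1+\|z\|}\le C,\qquad E\sup_{z\in\mathbb R^k}\frac{|W(z)|}{1+\|z\|}\le C.\tag{5}
$$

The limit theorem involves a kernel $V$ and a matrix $H$. Write $D_d=\nabla\tau(\eta)-M_{d,-1}$, and let $V=V_1+\gamma\lambda^2V_0$ with

$$
V_d(a_1,a_2)=E\big[g_d(0)\min(|a_1^\top D_d|,|a_2^\top D_d|)\,I\{(a_1^\top D_d)(a_2^\top D_d)>0\}\big].
$$

As in Huang and Sanda (2022, equation 26), $H$ is the Hessian of $\phi$ at $\eta$, whose existence the statement presupposes. Since $\eta$ is a maximizer,

$$
\phi(\eta+u)-\phi(\eta)=u^\top Hu/2+o(\|u\|^2).\tag{6}
$$

This expansion is all that the proof requires of $H$.

**THEOREM 3.4** (Huang and Sanda, 2022, theorem 3.5). *Under Conditions 1–5 and with $H$ as above,*

$$
Z_n(a)=n_1^{2/3}\{\hat\phi(\eta+n_1^{-1/3}a)-\hat\phi(\eta)\}
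$$

*converges weakly to a continuous Gaussian process $Z(a)$ with mean $a^\top Ha/2$ and covariance kernel $V$. If $H$ is negative definite, then $Z$ has an almost surely unique maximizer $U$, and any $\tilde\eta$ satisfying (1) obeys*

$$
n_1^{1/3}(\tilde\eta-\eta)\xrightarrow{d}U,\qquad n_1^{2/3}\{\phi(\tilde\eta)-\phi(\eta)\}\xrightarrow{d}U^\top HU/2.
$$

The original statement further assumes $V(a,a)\ne0$ for $a\ne0$, which we do not need. Huang and Sanda also evaluated $H$ by differentiating under the expectation. The Lagrangian gives their formula without differentiating $\tau$ twice.

**PROPOSITION 3.5.** *In addition to Conditions 1–5, suppose that $E\{\|X_d\|^2\sup_{\|v\|\le r}|g_d'(v^\top X_d)|\}<\infty$ for $d=1,0$ and some $r>0$, as is the case when $M_{d,-1}$ has finite second moments. Then the Hessian exists and*

$$
H=-E\{g_1'(0)D_1D_1^\top\}+\lambda E\{g_0'(0)D_0D_0^\top\}.\tag{7}
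$$

**REMARK 3.** Some such condition is implicit in the original evaluation of $H$. Appendix C shows that, under the seven conditions of Huang and Sanda alone, the matrix in (6) may fail to exist, or may differ from the right-hand side of (7). Theorem 3.4 uses neither Proposition 3.5 nor second moments.

## 4. Discussion

We have shown that the limit theorem needs only a bound on the threshold error. Identity (3) and the elementary Lemma 3.2 take the place of lemmas 3.2 and 3.3 and theorem 3.4 of Huang and Sanda (2022), along with their biomarker splitting. One moment bound, (11) below, gives both the equicontinuity and the convergence rate. It replaces the appeals to lemmas 4.1, 4.5 and 4.6 and theorem 4.7 of Kim and Pollard (1990), and the verification of their hypotheses.

The almost sure Bahadur representation remains of independent interest, and our argument does not recover it. It describes the estimated threshold more finely than the limiting distributions of the coefficient and its performance require.

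## APPENDIX A: PROOF OF THE RESULT IN SECTION 3.1

**Proof of Lemma 3.1.** We first show that any deterministic sequence with $\|b_j\|_1=1$ and

$$
\liminf_jF_0(t_j;b_j)\ge\rho,\qquad \liminf_j\{1-F_1(t_j;b_j)\}\ge\phi(\beta)
$$

has $b_j\to\beta$. Pass to a subsequence with $b_j\to b$, and take any $t<\tau(b)$. By the portmanteau theorem, $\limsup_jF_0(t;b_j)\le F_0(t;b)<\rho$, so $t_j>t$ eventually. By the same theorem,

$$
\phi(\beta)\le\limsup_j\Pr(b_j^\top M_1\ge t)\le\Pr(b^\top M_1\ge t).
$$

Let $t\uparrow\tau(b)$. Condition 2 gives $\phi(\beta)\le\phi(b)$, and hence $b=\beta$.

Next, for any $t>\tau(\eta)$, Condition 5 gives $F_0(t;\eta)>\rho$. With probability tending to 1, therefore, $\hat\tau(\eta)\le t$ and $\hat\phi(\eta)\ge1-F_1(t;\eta)-\Delta$. Right continuity yields $\hat\phi(\eta)\ge\phi(\beta)-o_p(1)$. Together with (1) and (2), this gives

$$
F_0\{\hat\theta(\tilde\eta)\}\ge\rho-\Delta,\qquad 1-F_1\{\hat\theta(\tilde\eta)\}\ge\hat\phi(\tilde\eta)-\Delta\ge\phi(\beta)-o_p(1).
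$$

By the first paragraph, $(1,\tilde\eta^\top)^\top/(1+\|\tilde\eta\|_1)$ converges to $\beta$ in probability. The assertion follows because $\beta_1>0$. $\square$

## APPENDIX B: PROOFS OF RESULTS IN SECTIONS 3.2 AND 3.3

We begin with the smoothness provided by the conditions. By Condition 4, there is an $r_0>0$ such that $|g_d'|\le C$ on $[-2r_0\|X_d\|,2r_0\|X_d\|]$ almost surely. As $\|X_d\|\ge1$, each point of this interval lies in a subinterval of length $r_0$, somewhere on which $g_d\le1/r_0$. Hence $g_d\le C$ on the whole interval too. With Condition 3, it follows that

$$
\Pr(|Y_d-v^\top X_d|\le r\|X_d\|)\le Cr,\qquad \|v\|\le r_0,\quad r>0,\tag{8}
$$

the case $r\ge r_0$ being trivial. By dominated convergence, $F_d$ is continuously differentiable near $\theta_0$. For $\|v\|\le r_0$, its derivative in $t$ is $f_d(\theta_0+v)=Eg_d(v^\top X_d)$, and

$$
\nabla F_d(\theta_0+v)=E\{g_d(v^\top X_d)X_d\},\qquad |f_d(\theta_0+v)-f_d(\theta_0)|\le C\|v\|.\tag{9}
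$$

By Condition 5 and the implicit function theorem, $\tau(h)$ is continuously differentiable near $\eta$ and $F_0\{\theta(h)\}=\rho$ there. Let $J$ be the Jacobian of $\theta(h)$ at $\eta$. Then

$$
\nabla\tau(\eta)=E\{g_0(0)M_{0,-1}\}/f_0(\theta_0),\qquad J^\top X_d=D_d.\tag{10}
$$

**Proof of Lemma 3.2.** Choose $\varepsilon,c>0$ so that, whenever $\|h-\eta\|\le\varepsilon$ and $|t-\tau(h)|\le\varepsilon$,

$$
\|\theta-\theta_0\|\le r_0,\qquad f_0(\theta)\ge c,\qquad \|\theta(h)-\theta_0\|\le C\|h-\eta\|.
$$

Work on the event $\Delta<c\varepsilon$, whose probability tends to 1. For $\Delta/c<s\le\varepsilon$,

$$
\hat F_0\{\tau(h)-s;h\}\le\rho-cs+\Delta<\rho<\rho+cs-\Delta\le\hat F_0\{\tau(h)+s;h\}.
$$

Thus $|\hat\tau(h)-\tau(h)|\le\Delta/c$.

By (9) and the choice of $\lambda$, we have $|\partial L(\theta)/\partial t|\le C\|\theta-\theta_0\|$. The mean value theorem then bounds the first bracket of $R(h)$ by $C\Delta(\|h-\eta\|+\Delta)$.

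The second bracket lies in $[0,k/n_0]$, because almost surely no hyperplane $Y_0=v^\top X_0$ with $\|v\|\le r_0$ contains $k+1$ controls. This fact was also noted by Huang and Sanda. To prove it, take any $k+1$ controls $(Y_{[i]},X_{[i]})$. Conditionally on the $X_{[i]}\in\mathbb R^k$, fix a nontrivial relation $\sum_i\alpha_iX_{[i]}=0$. Lying on such a hyperplane would force $\sum_i\alpha_iY_{[i]}=0$ and $|Y_{[i]}|\le r_0\|X_{[i]}\|$ for all $i$. This has conditional probability 0, since the $Y_{[i]}$ are independent and have no atoms in these ranges. $\square$

**Proof of Lemma 3.3.** For $\|\delta z\|\le r_0$ and $r>0$, put

$$
\omega_n(z,r)=\sup_{\|z'-z\|\le r}|W_n(z')-W_n(z)|.
$$

The half-spaces $\{Y_d\le\delta z'^\top X_d\}$ in this supremum all agree outside the set $S=\{|Y_d-\delta z^\top X_d|\le\delta r\|X_d\|\}$, which has probability at most $C\delta r$ by (8). Apply (F1) to each sample. Since $n_1=\delta^{-3}$,

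$$
E\,\omega_n(z,r)^{2j}\le C(\delta^2n_1)^{-2j}(1+n_1\delta r)^j=C(\delta^2+r)^j.\tag{11}
$$

First take $r$ small and $j=k+1$. Cover a fixed ball with $O(r^{-k})$ balls of radius $r$ and centers $z_i$. On the fixed ball, the modulus of continuity of $W_n$ at distance $r$ is at most $2\max_i\omega_n(z_i,2r)$. By (11),

$$
\limsup_nE\max_i\omega_n(z_i,2r)^{2k+2}=O(r^{-k}r^{k+1})=O(r),
$$

which proves the equicontinuity.

Next take $r$ large and $j=1$. The familiar summation over dyadic shells (cf. Kim and Pollard, 1990, lemma 4.1) gives the first bound in (5):

$$
E\sup_z\frac{|W_n(z)|}{1+\|z\|}\le\sum_{l\ge0}2^{1-l}E\,\omega_n(0,2^l)\le C\sum_{l\ge0}2^{-l/2}.
$$

Finally, fix $z,z'$ and let $\xi_d=I(Y_d\le\delta z^\top X_d)-I(Y_d\le\delta z'^\top X_d)$. By dominated convergence,

$$
\delta^{-1}E\xi_d^2=\delta^{-1}E|G_d(\delta z^\top X_d)-G_d(\delta z'^\top X_d)|\to E\{g_d(0)|(z-z')^\top X_d|\}.
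$$

Also $|E\xi_d|\le E\xi_d^2=O(\delta)$. Therefore

$$
\operatorname{var}\{W_n(z)-W_n(z')\}=\delta^{-1}\{\operatorname{var}\xi_1+(n_1/n_0)\lambda^2\operatorname{var}\xi_0\}
$$

tends to (4). As $W_n(0)=0$, the covariances converge by polarization. The process $W_n$ is a sum of independent centered terms, each bounded by $C\delta$, so the Lindeberg theorem gives finite-dimensional convergence. Now (F2) applies. The bound (5) passes to $W$ on each ball by the portmanteau theorem, and then to $\mathbb R^k$ by monotone convergence. $\square$

**Proof of Theorem 3.4.** Put $z_n(a)=\delta^{-1}\{\hat\theta(\eta+\delta a)-\theta_0\}$. Since $\Delta=o_p(\delta)$, identity (3) and Lemma 3.2 give, uniformly in $\|a\|\le\varepsilon/\delta$,

$$
z_n(a)=\delta^{-1}\{\theta(\eta+\delta a)-\theta_0\}+o_p(1),\tag{12}
$$

$$
Z_n(a)=\delta^{-2}\{\phi(\eta+\delta a)-\phi(\eta)\}+W_n\{z_n(a)\}-W_n\{z_n(0)\}+(1+\|a\|)\,o_p(1).\tag{13}
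$$

*Limiting process.* Uniformly on each ball, (12) gives $z_n(a)=Ja+o_p(1)$. By (6), (13) and the equicontinuity of $W_n$,

$$
Z_n(a)=a^\top Ha/2+W_n(Ja)+o_p(1).
$$

Hence $Z_n$ converges weakly to $Z(a)=a^\top Ha/2+W(Ja)$. Its covariance kernel is $V$ by (4), (10) and the identity

$$
(|x|+|y|-|x-y|)/2=\min(|x|,|y|)\,I(xy>0).
$$

*Convergence rate.* From now on let $H$ be negative definite. By (6), we may reduce $\varepsilon$ so that the first term on the right of (13) is at most $-c\|a\|^2$. By (12), $\|z_n(a)\|\le C\|a\|+o_p(1)$. The other terms of (13) are therefore uniformly $(1+\|a\|)O_p(1)$, by (5). Lemma 3.1 shows that $\tilde a=\delta^{-1}(\tilde\eta-\eta)$ lies in the range of (13) with probability tending to 1. On that event, (1) gives

$$
-o_p(1)\le Z_n(\tilde a)\le-c\|\tilde a\|^2+(1+\|\tilde a\|)\,O_p(1).
$$

Thus $\tilde a=O_p(1)$.

*Maximizer of the limit.* By (5), $W$ grows at most linearly, so almost surely $Z(a)-s^\top Ha$ attains its maximum for every $s\in\mathbb R^{k-1}$. For uniqueness we adapt the linear perturbation argument of Pimentel (2014). At $a=s+u$, the perturbed process equals

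$$
u^\top Hu/2+W(Js+Ju)-W(Js)
$$

plus a term free of $u$. By (4), the displayed process has the law of $Z(u)$. Hence the probability that the perturbed process has a unique maximizer does not depend on $s$.

On the other hand, for almost every path, $s\mapsto\max_a\{Z(a)-s^\top Ha\}$ is finite and convex, and so is differentiable at almost every $s$. Each maximizer $a$ provides the subgradient $-Ha$, so the maximizer is unique at all such $s$. By Fubini's theorem, the common probability is 1. Taking $s=0$ shows that $U$ is almost surely unique.

By (1) and (F3), $\tilde a$ converges in distribution to $U$. Finally, (6) gives $\delta^{-2}\{\phi(\tilde\eta)-\phi(\eta)\}=\tilde a^\top H\tilde a/2+o_p(1)$, which converges in distribution to $U^\top HU/2$. $\square$

## APPENDIX C: THE FORMULA FOR THE HESSIAN

**Proof of Proposition 3.5.** The last component of $\nabla L(\theta_0)$ vanishes by the choice of $\lambda$. So do the others, because $J^\top\nabla L(\theta_0)=\nabla\phi(\eta)=0$. By (9) and dominated convergence,

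$$
\nabla L(\theta_0+v)=Qv+o(\|v\|),\qquad Q=-E\{g_1'(0)X_1X_1^\top\}+\lambda E\{g_0'(0)X_0X_0^\top\}.
$$

Differentiating $\phi(h)=L\{\theta(h)\}$ gives $\nabla\phi(\eta+u)=J^\top QJu+o(\|u\|)$. Thus $H=J^\top QJ$, which is (7) by (10). $\square$

**Example for Remark 3.** Take $k=2$ and $\rho=1/2$. Let $p$ be the standard normal density, and let $T$ have the Student density $q$ with $\nu\in(1,2]$ degrees of freedom. Give the controls density $p(x)q(w)$ and the cases density $\{1+s(x,w)\}p(x)q(w)$, where $s(x,w)=\tanh x$ if $|w|\le1$ and $s(x,w)=\tanh^3x$ otherwise.

By symmetry, $\tau\equiv0$. Since $s$ has the sign of $x$, the unique optimum is $\beta=(1,0)^\top$, so $\eta=0$. The other distributional conditions of Huang and Sanda hold as well. Their conditions 2 and 3 follow from the positive joint densities and compactness of the unit sphere, and their condition 5 from $\nu>1$. Their conditions 6 and 7 hold because the conditional densities of the first biomarker are positive and bounded, with bounded derivatives.

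The right-hand side of (7) is the finite negative number $H_*=-p(0)E\{T^2I(|T|\le1)\}$. However,

$$
\begin{aligned}
\phi(0)-\phi(h)&=E\int_0^{|hT|}s(x,T)p(x)\,dx\\
&=-H_*h^2/2+o(h^2)+\int_0^\infty\tanh^3(x)\,p(x)\Pr\{|T|>\max(1,x/|h|)\}\,dx.
\end{aligned}
$$

The function $y^\nu\Pr(|T|>y)$ is bounded and has a positive limit as $y\to\infty$. By dominated convergence, the last integral is $\{\kappa+o(1)\}|h|^\nu$ for some $\kappa\in(0,\infty)$. For $\nu<2$, no $H$ satisfies (6). For $\nu=2$, (6) holds with $H=H_*-2\kappa\ne H_*$.
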